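# Classification with Reject Option: The Optimal Reject Rate for Exact Validity Offline

Claude

*Autonomous unpublished manuscript*

## Abstract

A smoothed conformal predictor that sees each label before its next prediction is exactly valid: its errors are independent and have probability $\varepsilon$. Accepting only its singleton predictions gives a classifier with reject option. In applications, however, $k$ objects are classified at once from $n$ labelled examples, and the errors of the usual offline predictors are dependent. We determine what exact validity costs in this setting.

We give a variational formula $R_P$ such that every exactly valid predictor has reject rate at least $R_P(k/n)$ under the data distribution $P$. We then construct a single family of predictors that is exactly valid for all $n$, $k$ and all exchangeable distributions, and that attains the bound asymptotically for every $P$. The result holds for any finite label space and any cost of a prediction set.

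In binary classification, suppose that Chow's optimal rule has reject rate $r$ and errs on a fraction $\sigma$ of the objects it accepts. Exact validity is then asymptotically free for batches of up to $r\sigma(1-\sigma)n$ objects, while batches much larger than $n$ force the reject rate of random guessing.

## Highlights

- **Exact Validity Without Feedback:** Errors can be exactly independent in a batch proportional to the training set, at Chow's reject rate in the limit.
- **The Optimal Reject Rate:** A finite sample lower bound is attained asymptotically for every distribution and every ratio $k/n$.
- **A Limitation of the Usual Offline Predictors:** Predictors that treat the test objects separately cannot in general do the same.
- **Few Rounds of Labelling:** Of order $\log T$ rounds are necessary and sufficient for exact validity and Chow's reject rate over $T$ trials.

## 1 Introduction

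A classifier with reject option may abstain, and it is judged by how often it errs and how often it rejects. Chow (1970) found the best trade-off for a known distribution. For an unknown distribution, Hallberg Szabadváry et al. (2025) obtain an error guarantee by accepting only the singleton predictions of a conformal predictor. Their sharp result rests on exact validity, which is available in the online setting. They point out that this setting is seldom the practical one. Offline the errors are dependent, and they turn to a guarantee of PAC type. This raises the question of whether the loss of exact validity is a feature of the predictors in use or of offline prediction itself.

Our main contribution is an answer to this question. Theorem 1 identifies the smallest reject rate that is compatible with exact validity, as a function of the ratio of batch size to training set size. Theorem 2 shows that it equals Chow's reject rate up to a strictly positive ratio. The reason is that a shared training set correlates the errors positively, while the unlabelled test objects can be used to correlate them negatively. The two effects can be made to cancel exactly, under all distributions at once.

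Online, the independence of errors is due to Vovk (2002), and Vovk (2004) combined it with asymptotically optimal efficiency. Offline, the dependence has been described and bounded. Vovk (2012) and Bates et al. (2023) give guarantees conditional on the calibration set. Marques F. (2025) and Gazin et al. (2024) find the joint law of the errors, which is that of a Pólya urn. Work on delayed labels controls the frequency or the number of errors, see e.g. Nouretdinov and Vovk (2006) and Liu (2026). Recent guarantees for accepted predictions control expectations (Angelopoulos, 2026; Bai & Jin, 2026). Behboodi et al. (2025) prove information-theoretic limits for a different batch requirement, that one set should cover the whole vector of labels.

The familiar way to recover independence is to give each test object its own calibration set. By Proposition 3, this misses Chow's reject rate when $k$ is proportional to $n$. We know of no earlier determination of the optimal efficiency of an exactly valid batch.

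Three ideas in the proofs have earlier sources. Weighing training against test data by relative entropy is in the spirit of Gutman (1989). Our correction from approximate to exact validity is inspired by Bernoulli factories (Keane & O'Brien, 1994). The argument that joins successive batches is that of Vovk (2002).

Section 2 recalls Chow's rule, and Section 3 introduces exact validity for batches. Section 4 derives the lower bound and states the main result. Section 5 applies it to binary classification, and Section 6 gives two examples. The construction that attains the bound is proved in the appendices.

## 2 Classification with Reject Option

We use the terminology of Vovk et al. (2022). Examples $z=(x,y)$ belong to $\mathbf Z=\mathbf X\times\mathbf Y$, where the object space $\mathbf X$ is standard Borel and the label space $\mathbf Y$ is finite. A significance level $\varepsilon\in(0,1)$ is fixed throughout. A prediction is a set $G\subseteq\mathbf Y$. It is an error if the label lies in the complement $G^c$, and it is rejected unless $|G|=1$.

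Let $P$ be a distribution on $\mathbf Z$, and let $p_x$ be the conditional distribution of the label given the object $x$. A *rule* is a Markov kernel $W(G\mid x)$ from objects to sets. In expectations involving a rule, $(X,Y)\sim P$, and $G\sim W(\cdot\mid X)$ is conditionally independent of $Y$ given $X$. We write
$$\pi:=p_X(G^c),$$
so that the error probability of the rule is $\mathbb E\pi$.

### Chow's Rule

Let $|\mathbf Y|=2$ and $\eta(x):=\min_y p_x(y)$. Assume that $\varepsilon<\mathbb E\eta(X)$, since otherwise there is no need to reject. Chow's rule outputs the more probable label if $\eta(x)<\theta$, outputs $\mathbf Y$ if $\eta(x)>\theta$, and randomises between the two if $\eta(x)=\theta$. The threshold $\theta\in(0,1/2]$ and the randomisation are chosen to make $\mathbb E\pi=\varepsilon$. We denote its reject rate by $r\in(0,1)$, and its error rate on accepted predictions by
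$$\sigma:=\frac{\varepsilon}{1-r}\le\frac12 .$$

For every $x$ and $G$,
$$\mathbf 1\{|G|\ne1\}+\frac{p_x(G^c)}{\theta}\ \ge\ \min\Big\{1,\frac{\eta(x)}{\theta}\Big\},\tag{1}$$
with equality for Chow's rule. Hence every rule with $\mathbb E\pi\le\varepsilon$ has reject rate at least $r$.

We call $P$ *regular* if $\theta$ can be chosen with $\mathbb P(\eta(X)=\theta)=0$. Then $\theta<1/2$, and for almost every $x$ equality holds in (1) for just one set $G^*(x)$. If a sequence of rules has $\mathbb E\pi\le\varepsilon$ and reject rates tending to $r$, the expected gap in (1) tends to zero. For regular $P$, such a sequence therefore satisfies
$$\mathbb P\big(G\ne G^*(X)\big)\to0.\tag{2}$$

## 3 A Brief Introduction to Exact Validity in Batches

A *batch predictor* $\Gamma$ of size $(n,k)$ receives labelled examples $z_1,\dots,z_n$, test objects $x_{n+1},\dots,x_{n+k}$ and independent random numbers. It outputs sets $\Gamma_1,\dots,\Gamma_k\subseteq\mathbf Y$ as measurable functions of these. Put $\mathrm{err}_j:=\mathbf 1\{y_{n+j}\notin\Gamma_j\}$. The predictor is *exactly valid* if $\mathrm{err}_1,\dots,\mathrm{err}_k$ are independent Bernoulli($\varepsilon$) variables under every exchangeable distribution on $\mathbf Z^{n+k}$.

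Efficiency is measured by a fixed cost $c:2^{\mathbf Y}\to[0,1]$. For i.i.d. examples from $P$, put
$$\mathrm{Cost}_P(\Gamma):=\frac1k\sum_{j=1}^k\mathbb E\,c(\Gamma_j).$$
The choice $c(G)=\mathbf 1\{|G|\neq1\}$ gives the reject rate, and $c(G)=|G|/|\mathbf Y|$ gives the normalised set size.

The *blind rule* $W_0$ outputs $\varnothing$ with probability $\varepsilon$ and $\mathbf Y$ otherwise. Applied independently to each object it is exactly valid, but it rejects everything.

By a standard completeness argument (Halmos, 1946), validity need only be checked for i.i.d. data.

**Proposition 1.** *Suppose that the errors of $\Gamma$ are independent Bernoulli($\varepsilon$) whenever the examples are i.i.d. Then the same holds when any fixed bag of $n+k$ examples is presented in uniformly random order. In particular, $\Gamma$ is exactly valid.*

*Proof.* Fix $z_1,\dots,z_N$, where $N=n+k$, and an error pattern with Bernoulli probability $a$. Let $f$ be the probability of this pattern as a function of the data sequence. Sampling from $\sum_i t_i\delta_{z_i}$ gives
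$$\sum_{i_1,\dots,i_N}t_{i_1}\cdots t_{i_N}f(z_{i_1},\dots,z_{i_N})=a\,(t_1+\dots+t_N)^N$$
for all probability vectors $t$. By homogeneity this is an identity of polynomials. Comparing the coefficients of $t_1\cdots t_N$ shows that the average of $f$ over all orderings is $a$. ∎

## 4 The Optimal Cost of Exact Validity

### 4.1 Safe Rules

Let $I:=(-1/(1-\varepsilon),\,1/\varepsilon)$, and for $v\in I$ and $t\in[0,1]$ put
$$\ell_v(t):=\ln\big(1+v(t-\varepsilon)\big).$$
We write $\mathrm{KL}$ for relative entropy, and $\mathrm{kl}(s\|t)$ for its value on two Bernoulli distributions.

Let $\Gamma$ be exactly valid, with $n\ge1$. Consider another conditional distribution $q_x$ of the labels, with $d:=\mathbb E\,\mathrm{KL}(p_X\|q_X)<\infty$. Let $Q$ have the objects of $P$ and the labels of $q$. Let $U$ be everything that the predictor receives. Its laws under $P$ and $Q$ have relative entropy $nd$, because the test labels are not part of $U$. Under $Q$ the test labels are conditionally independent given $U$, so exact validity gives
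$$\mathbb E_Q\exp\sum_{j=1}^k\ell_v\big(q_{X_{n+j}}(\Gamma_j^c)\big)=\mathbb E_Q\prod_{j=1}^k\big(1+v(\mathrm{err}_j-\varepsilon)\big)=1.\tag{3}$$
The Donsker–Varadhan inequality states that $\mathbb E_\mu\phi\le\mathrm{KL}(\mu\|\nu)+\ln\mathbb E_\nu e^{\phi}$ for bounded $\phi$. It turns (3) into
$$\frac1k\sum_{j=1}^k\mathbb E_P\,\ell_v\big(q_{X_{n+j}}(\Gamma_j^c)\big)\le\frac nk\,d.\tag{4}$$

For $\lambda>0$, we therefore call a rule *$\lambda$-safe for $P$* if
$$\mathbb E\,\ell_v\big(q_X(G^c)\big)\le\frac1\lambda\,\mathbb E\,\mathrm{KL}(p_X\|q_X)\qquad\text{for all $v\in I$ and all kernels $q$.}\tag{5}$$
Informally, the gain from betting against the error rate $\varepsilon$ under the alternative $q$ must be covered by the evidence that the training set holds against $q$. Define
$$R_P(\lambda):=\inf\big\{\mathbb E\,c(G):W\text{ is $\lambda$-safe for }P\big\}.\tag{6}$$

For the blind rule, the left side of (5) is $\varepsilon\ell_v(1)+(1-\varepsilon)\ell_v(0)$, which is negative for $v\ne0$ by strict concavity. Thus $W_0$ is always safe. If $W$ is $\lambda$-safe and $\beta\in(0,1)$, then $(1-\beta)W+\beta W_0$ is $\lambda/(1-\beta)$-safe. It follows that
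$$R_P(\lambda)\le R_P\big(\lambda/(1-\beta)\big)\le R_P(\lambda)+\beta .$$
So $R_P$ is nondecreasing and continuous, and we set $R_P(0):=\lim_{\lambda\downarrow0}R_P(\lambda)$.

### 4.2 The Main Result

Our main result is that (5) is asymptotically the only obstruction to exact validity.

**Theorem 1.**

*(a) For all $n,k\geq1$, every exactly valid batch predictor $\Gamma$ of size $(n,k)$ and every $P$,*
$$\mathrm{Cost}_P(\Gamma)\ge R_P(k/n).$$

*(b) There are exactly valid batch predictors $\Gamma^{n,k}$, one for each size and not depending on $P$, such that for every $P$ and every $\lambda\in[0,\infty)$,*
$$\mathrm{Cost}_P(\Gamma^{n,k})\to R_P(\lambda)\qquad\text{as }n\to\infty,\ k/n\to\lambda .$$
*The distribution of their output does not depend on the order of the labelled examples.*

*Proof.* The averaged rule
$$W(G\mid x):=\frac1k\sum_{j=1}^k\mathbb P(\Gamma_j=G\mid X_{n+j}=x)$$
has the same cost as $\Gamma$, and it is $k/n$-safe by (4). This proves (a). Part (b) is proved in Appendices A and B. ∎

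### 4.3 Why the Dependence Can Be Cancelled

For a rule $W$, put
$$\psi(x,y):=\sum_GW(G\mid x)\big(\mathbf 1\{y\notin G\}-p_x(G^c)\big).$$
Note that $|\psi|\le1$ and $\mathbb E[\psi(X,Y)\mid X]=0$.

**Proposition 2.** *A $\lambda$-safe rule satisfies $\mathbb E\pi=\varepsilon$ and $\lambda\,\mathbb E\psi^2\le\operatorname{Var}\pi$.*

*Proof.* Taking $q=p$ in (5) and letting $v\to0$ from both sides gives $\mathbb E\pi=\varepsilon$. Next take $q_x(y)=p_x(y)(1+\lambda v\psi(x,y))$ and let $v\downarrow0$. Since $\mathbb E[\mathbf 1\{Y\notin G\}\psi]=\mathbb E\psi^2$, inequality (5) becomes
$$\lambda v^2\,\mathbb E\psi^2-\tfrac12v^2\operatorname{Var}\pi\le\tfrac12\lambda v^2\,\mathbb E\psi^2+O(v^3).\qquad∎$$

This explains the construction. The variance of one error indicator splits as
$$\varepsilon(1-\varepsilon)=\mathbb E\pi(1-\pi)+\operatorname{Var}\pi.$$
The second part does not involve the test labels. A predictor can observe its contribution to the number of errors, and cancel it by altering a small fraction of the predictions. Estimating the label noise from shared examples adds a variance of $\lambda\,\mathbb E\psi^2$ per object, and Proposition 2 says that there is room for it. The full inequality (5) does the same for large deviations.

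The result is a predictor under which no error pattern exceeds its Bernoulli probability by more than a factor $1+\gamma$. A correction that is used with probability less than $\gamma$ then makes the law exact.

## 5 Reject Rate in Binary Classification

In this section and the next, $|\mathbf Y|=2$, the cost is the reject rate, and $\varepsilon<\mathbb E\eta(X)$. By (1) and Proposition 2, $R_P(\lambda)\ge r$.

### 5.1 Batches at Chow's Reject Rate

**Theorem 2.**

*(a) If $\lambda\le r\sigma(1-\sigma)$, then $R_P(\lambda)=r$.*

*(b) If $P$ is regular and $V:=\operatorname{Var}\big(\eta(X)\mathbf 1\{\eta(X)<\theta\}\big)$, then $R_P(\lambda)>r$ for all*
$$\lambda>\frac{V}{\varepsilon(1-\varepsilon)-V}.$$

*(c) For all $\lambda>0$,*
$$1-2\varepsilon-4\sqrt{(\ln2)/\lambda}\ \le\ R_P(\lambda)\ \le\ 1-2\varepsilon .$$

*Proof.* (a) We may take $\lambda>0$, and we show that Chow's rule is $\lambda$-safe. Fix $v$ and $q$. Put $a:=1-r$, $u:=v/(1-v\varepsilon)>-1$ and $\bar q:=\mathbb E[q_X(G^c)\mid |G|=1]$. By concavity, the left side of (5) is at most
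$$a\,\ell_v(\bar q)+r\,\ell_v(0)=a\ln(1+u\bar q)-\ln(1+u\varepsilon).\tag{7}$$
By data processing and convexity, $\mathbb E\,\mathrm{KL}(p_X\|q_X)\ge a\,\mathrm{kl}(\sigma\|\bar q)$.

We use the identity
$$\ln(1+us)=\max_{t\in[0,1]}\{t\ln(1+u)-\mathrm{kl}(t\|s)\}.$$
Take the maximiser $t$ for $s=\bar q$, and insert $at$ in the maximum for $s=\varepsilon=a\sigma$. This bounds (7) by $\mathrm{kl}(at\|a\sigma)-a\,\mathrm{kl}(t\|\bar q)$. It is thus enough to show that
$$J(t):=\min_{s}\Big\{\mathrm{kl}(t\|s)+\frac1\lambda\mathrm{kl}(\sigma\|s)\Big\}-\frac1a\mathrm{kl}(at\|a\sigma)\ge0\qquad\text{on }[0,1].$$
The minimum is attained at $s_t=(\sigma+\lambda t)/(1+\lambda)$. We have $J(\sigma)=J'(\sigma)=0$ and
$$J''(t)=\frac{r}{(1-t)(1-at)}-\frac{\lambda}{(1+\lambda)s_t(1-s_t)} .$$
This has the sign of $r(1+\lambda)s_t(1-s_t)-\lambda(1-t)(1-at)$, which is concave in $t$. That expression is nonnegative at $t=1$, and at $t=0$ it is at least $r\sigma(1-\sigma)-\lambda\ge0$. Hence $J$ is convex, and so nonnegative.

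(b) If $R_P(\lambda)=r$, then (2) allows us to pass to the limit in (5), so Chow's rule is $\lambda$-safe. For this rule, $\operatorname{Var}\pi=V$ and $\mathbb E\psi^2=\mathbb E\pi(1-\pi)=\varepsilon(1-\varepsilon)-V>0$. Now apply Proposition 2.

(c) Consider the rule that guesses each label with probability $\varepsilon$ and otherwise outputs $\mathbf Y$. It has $\mathbb E\,q_X(G^c)=\varepsilon$ for every $q$, so it is safe by Jensen's inequality. This gives the upper bound.

For the lower bound, take any $\lambda$-safe rule and let $q_x$ be uniform. Then $\mathrm{KL}(p_x\|q_x)\le\ln2$, and
$$\delta:=\mathbb E\,q_X(G^c)-\varepsilon\ \ge\ \tfrac12\mathbb P(|G|=1)-\varepsilon.$$
If $\delta>0$, take $v=\delta/2$ in (5) and use $\ln(1+t)\ge t-t^2$ for $t\ge-1/2$. This gives $\delta^2/4\le(\ln2)/\lambda$. In either case $\mathbb P(|G|=1)\le2\varepsilon+4\sqrt{(\ln2)/\lambda}$. ∎

**Remark 1.** Suppose that an exactly valid batch contains $e$ empty and $s>0$ singleton predictions. Then $e$ plus the number of wrong singletons is binomial with parameters $k$ and $\varepsilon$. The estimate $(k\varepsilon-e)/s$ of Hallberg Szabadváry et al. (2025) therefore differs from the realised error rate of the accepted predictions by a centred binomial variable divided by $s$, just as it does online.

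### 5.2 Predictors That Treat the Objects Separately

Call a batch predictor *separate* if $\Gamma_j$ depends only on $j$, the labelled examples, the random numbers and $x_{n+j}$. The random numbers may be shared between objects. Inductive conformal predictors are separate, whether their calibration sets are common or disjoint. So is full conformal prediction from a fixed training set.

**Proposition 3.** *Let $P$ be regular and $k/n\to\lambda\in(0,\infty)$. The reject rates of any sequence of exactly valid separate predictors have lower limit strictly greater than $r$.*

*Proof.* Suppose that they tend to $r$ along a subsequence. Let $B^*:=\{(x,y):y\notin G^*(x)\}$, so that $P(B^*)=\varepsilon$. For $\varepsilon'\in(\varepsilon,1)$, define $Q$ by giving it the $P$-density $\varepsilon'/\varepsilon$ on $B^*$ and $(1-\varepsilon')/(1-\varepsilon)$ elsewhere. Then $\mathrm{KL}(P\|Q)=\mathrm{kl}(\varepsilon\|\varepsilon')$.

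The labelled examples and the random numbers determine the set $B_j$ of examples on which the $j$th prediction errs. Given them, the errors under $Q$ are independent with probabilities $Q(B_j)$. The argument for (4), with the test objects removed from $U$ and with $v=1$, gives
$$\frac1k\sum_{j=1}^k\mathbb E_P\,\ell_1\big(Q(B_j)\big)\le\frac nk\,\mathrm{kl}(\varepsilon\|\varepsilon').$$
Apply (2) to the averaged rules. Since $Q$ has a bounded density, $k^{-1}\sum_j\mathbb E_P|Q(B_j)-\varepsilon'|\to0$. Hence
$$\ln(1+\varepsilon'-\varepsilon)\le\frac1\lambda\mathrm{kl}(\varepsilon\|\varepsilon').$$
This is false for $\varepsilon'$ near $\varepsilon$, because the right side is of second order in $\varepsilon'-\varepsilon$. ∎

**Remark 2.** A predictor is conservatively valid if its errors are dominated by independent Bernoulli($\varepsilon$) variables. For such a predictor, the mean in (3) is at most $1$ when $v\ge0$. The lower bounds in Theorem 2(b), (c) and Proposition 3 use only such $v$, so they also apply under conservative validity.

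## 6 Examples

### 6.1 A Distribution with Two Regions

Let $\eta(x)=1/2$ on a region of probability $r$, and $\eta(x)=\sigma<1/2$ elsewhere. Put $\varepsilon=(1-r)\sigma$. Chow's rule rejects exactly the first region, and $V=r(1-r)\sigma^2$. By Theorem 2, the largest ratio $\lambda^*$ with $R_P(\lambda^*)=r$ satisfies
$$r\sigma(1-\sigma)\le\lambda^*\le\frac{r\sigma}{1-\sigma}.$$
The bound in Theorem 2(a) is thus sharp to first order as $\sigma\to0$.

For $r=0.5$ and $\sigma=0.2$ we have $\varepsilon=0.1$. With a large training set, a batch of $0.08n$ objects can be classified with exactly independent errors at a reject rate close to $0.5$. This is impossible at any fixed ratio above $0.125$, and the best reject rate rises to $0.8$ as the ratio grows.

### 6.2 Labels That Arrive in Batches

Let $0=n_0<n_1<\cdots$. In round $j$, Reality outputs the objects numbered $n_j+1,\dots,n_{j+1}$, and reveals their labels once all of them have been predicted. We use the blind rule in round $0$ and $\Gamma^{n_j,\,n_{j+1}-n_j}$ in round $j\ge1$, with fresh random numbers each time.

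**Proposition 4.** *Under every exchangeable distribution on $\mathbf Z^\infty$, all errors in all rounds are independent Bernoulli($\varepsilon$). If the examples are i.i.d. from $P$ and $n_{j+1}/n_j\to1+\lambda$, the reject rate in round $j$ tends to $R_P(\lambda)$, which is optimal.*

*Proof.* Prescribe error patterns for rounds $0,\dots,J$, and let $f_j$ be the probability of the $j$th pattern given the data. For $i>j$, the function $f_i$ is symmetric in the first $n_{j+1}$ examples. In $\mathbb E[f_jf_{j+1}\cdots f_J]$ we may therefore replace $f_j$ by its average over the orderings of these examples. By Proposition 1, that average is the Bernoulli probability of the pattern. Doing this for $j=0,\dots,J$ in turn proves the first claim. The second is Theorem 1. ∎

Batches that grow by the factor $1+r\sigma(1-\sigma)$ thus give exact validity and Chow's reject rate with $O(\log T)$ rounds in the first $T$ trials.

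This order is necessary when $\sigma<1/2$. If $n_{j+1}/n_j\to\infty$ along a subsequence, then by Theorems 1(a) and 2(c) the average reject rate up to trial $n_{j+1}$ has lower limit at least $1-2\varepsilon>r$ along it. So the ratios must stay bounded.

## 7 Conclusions

Exact validity does not require immediate feedback. Its price offline is given by the function $R_P$ in (6), which bounds every exactly valid predictor at finite sample sizes and is attained in the limit without knowledge of $P$. In binary classification the price is zero for batches up to a positive fraction of the training set.

The validity of our predictors holds at every sample size, but their optimality is asymptotic, and we give no rate of convergence. They are not conformal predictors, and they were not designed to be fast. We have treated one significance level at a time, with the objects of a batch available together. It remains open whether $R_P$ can be attained when each object must be classified before the next one is seen.

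## A More Details on Exactly Valid Blocks

In this appendix $\mathbf X$ is finite, $P$ gives positive mass to every example, and $W$ is $\lambda$-safe for $P$. Let $\mathrm{Ber}$ be the law of $b$ independent Bernoulli($\varepsilon$) variables, and let $\mathrm{Bin}(i)$ be the probability that their sum is $i$. Norms of vectors are $\ell^1$ norms.

### A.1 An Almost Valid Block

Consider a batch predictor of size $(m,b)$ and a bag $\Sigma$ of $N:=2(m+b)$ examples. Write $\mathbb P_\Sigma$ for probability when the $m+b$ examples are drawn from $\Sigma$ without replacement, and $\mu_\Sigma$ for the resulting law of the errors. The predictor is *$\gamma$-dominated* if $\mu_\Sigma\le(1+\gamma)\mathrm{Ber}$ for every such $\Sigma$.

**Proposition 5.** *Let $\beta,\gamma\in(0,1)$ and $\kappa>(1-\beta)/\lambda$. For all large $b$, with $m=\lceil\kappa b\rceil$, there is a $\gamma$-dominated batch predictor of size $(m,b)$ whose cost under $P$ is at most $\mathbb E\,c(G)+\beta+\gamma$.*

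*Proof.* **Step 1: the predictor.** Put
$$\tau_1^2:=(1-\beta)\Big(\mathbb E\pi(1-\pi)+\frac{1-\beta}{\kappa}\,\mathbb E\psi^2\Big),\qquad\tau_2^2:=\varepsilon(1-\varepsilon)-\tau_1^2 .$$
Proposition 2 gives $\tau_1^2\le(1-\beta)\varepsilon(1-\varepsilon)$, so $\tau_2^2>0$.

Shuffle the test objects uniformly. Call the first $b_1:=\lceil(1-\beta)b\rceil$ of them *ordinary*, and the other $b_0:=b-b_1$ *controls*. For each ordinary example $Z_j=(X_j,Y_j)$, draw $G_j\sim W(\cdot\mid X_j)$ independently. Put $\pi_j:=p_{X_j}(G_j^c)$ and $e_j:=\mathbf 1\{Y_j\notin G_j\}$. Sums over $j$ below run over the ordinary examples.

Let $\hat P$ be the empirical distribution of the labelled examples. Let $\hat\nu$ be that of the pairs $(X_j,G_j)$, and let $\nu$ be the law of $(X,G)$ under $P$ and $W$. Define
$$\hat E:=\sum_j\pi_j+b_1\sum_z\hat P(z)\psi(z),\qquad T:=\sum_je_j-\hat E,\qquad\Delta:=\sqrt b\,(\hat P-P,\ \hat\nu-\nu).$$
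Here $\hat E$ is the usual difference estimator of $\sum_je_j$. The predictor can compute $\hat E$ and $\Delta$, but not $T$.

Draw an independent $\xi\sim N(0,\tau_2^2)$, and let $h(t):=\min\{1,(2-t)_+\}$. For constants $L$ and $M$ chosen below, the predictor is *active* with probability
$$h(|\xi|/L)\,h(\|\Delta\|/M).$$
If it is inactive, it applies the blind rule to all $b$ objects. If it is active, it outputs $G_j$ for the ordinary objects, outputs $\varnothing$ for exactly
$$F:=\lfloor b\varepsilon+\sqrt b\,\xi-\hat E\rfloor$$
controls, and outputs $\mathbf Y$ for the remaining controls.

On the event $H:=\{\|\Delta\|\le2M\}$ we have $\hat E=b_1\varepsilon+O(\sqrt b)$. So an active predictor has $F=b_0\varepsilon+O(\sqrt b)$, which lies in $[0,b_0]$ for large $b$. Its total number of errors is
$$\mathrm{Err}=\lfloor b\varepsilon+\sqrt b\,\xi+T\rfloor.$$

**Step 2: the constants and the cost.** Choose $L$ with $\mathbb P(|\xi|>L)\le\gamma/3$. Let $f(t)$ be the density of $\xi$ multiplied by $h(|t|/L)$. This function is bounded, Lipschitz and supported on $[-2L,2L]$.

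Let $\varphi$ be the $N(0,\varepsilon(1-\varepsilon))$ density, and put $g(u):=\mathbb Ef(u-\tau_1\mathcal N)$ with $\mathcal N$ standard normal. Since $\tau_1^2+\tau_2^2=\varepsilon(1-\varepsilon)$, we have $g\le\varphi$. Since $f$ has compact support and $\tau_1^2<\varepsilon(1-\varepsilon)$, we also have $g(u)/\varphi(u)\to0$ as $|u|\to\infty$. Choose $K_1$ such that $g(u)/\varphi(u)\le\gamma/2$ for $|u|\ge K_1$.

Each coordinate of $\hat P$ and $\hat\nu$ is an average of indicators with nonpositive correlations, both under $\mathbb P_\Sigma$ and under i.i.d. sampling. Hence $\mathbb E\|\Delta-\mathbb E\Delta\|\le C_0$, where $C_0$ depends only on $|\mathbf X|$, $|\mathbf Y|$, $\beta$ and $\kappa$. Choose $M$ with
$$\frac{C_0}{M}\le\frac\gamma3,\qquad\frac{2C_0\|f\|_\infty}{M\varphi(K_1)}\le\frac\gamma3.\tag{8}$$
Under i.i.d. sampling from $P$ we have $\mathbb E\Delta=0$, so the predictor is inactive with probability at most $2\gamma/3$. Since $b_0\le\beta b$, the bound on the cost follows.

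**Step 3: reduction to one inequality.** Because of the shuffle, error patterns with the same number of errors are equally likely. An inactive predictor makes a binomial number of errors. It is therefore enough to prove, for all $\Sigma$ and $0\le i\le b$, that
$$\rho(\Sigma,i):=\frac{\mathbb P_\Sigma(\text{active},\ \mathrm{Err}=i)}{\mathrm{Bin}(i)}\le\mathbb P_\Sigma(\text{active})+\gamma.\tag{9}$$
Let $Q$ be the empirical distribution of $\Sigma$, and put $\omega:=\sqrt b\,\|Q-P\|$ and $u:=(i-b\varepsilon)/\sqrt b$. Integrating over $\xi$ gives, however the examples are sampled,
$$\mathbb P(\text{active},\ \mathrm{Err}=i)=\mathbb E\bigg[h\Big(\frac{\|\Delta\|}{M}\Big)\int_0^{1/\sqrt b}f\Big(u-\frac{T}{\sqrt b}+t\Big)\,dt\bigg].\tag{10}$$

**Step 4: large deviations.** We show that, for large $b$,
$$\rho(\Sigma,i)\le C\exp\big(-c_1(\omega^2+u^2)\big).\tag{11}$$
In this step, $C$ and $c_1$ are positive constants that may change from line to line and do not depend on $b$, $\Sigma$ or $i$.

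We first replace $\mathbb P_\Sigma$ by i.i.d. sampling from $Q$. A sample without replacement is distributed as the first half of $N$ i.i.d. draws from $Q$, conditioned on their bag being $\Sigma$. Let $N_z$ be the multiplicities in $\Sigma$, and let $N_z'$ be those left after the sample is removed. Write $\mathrm{Po}(t;j)=e^{-t}t^j/j!$. The density of the sample with respect to $Q^{N/2}$ is
$$\frac{\mathrm{Po}(N;N)}{\mathrm{Po}(N/2;N/2)}\prod_z\frac{\mathrm{Po}(N_z/2;N_z')}{\mathrm{Po}(N_z;N_z)} .$$
By Stirling's formula, $\max_j\mathrm{Po}(t;j)$ is of order $(1+t)^{-1/2}$, and for integer $t$ it is attained at $j=t$. So the density is at most $C$. For the rest of this step, the examples are i.i.d. from $Q$.

If $Q$ vanishes at some example, then $H$ has probability zero for large $b$, and (11) holds. Assume otherwise. Put $d:=\mathrm{KL}(P\|Q)$, and let $q_x$ be the conditional distribution of the label under $Q$. The integrand in (10) vanishes outside $H\cap A$, where
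$$A:=\Big\{\Big|\sum_je_j+b_0\varepsilon-i\Big|\le C\sqrt b\Big\}.$$
Thus (10) is at most $Cb^{-1/2}\,\mathbb P(H\cap A)$.

If $A$ is nonempty, then $a:=i/b$ lies in a fixed compact subset of $(0,1)$. Put $v:=(a-\varepsilon)/(\varepsilon(1-\varepsilon))$. Then
$$\ell_v(1)=\ln\frac a\varepsilon,\qquad\ell_v(0)=\ln\frac{1-a}{1-\varepsilon},\qquad\sup_{t\in[0,1]}|\ell_v(t)|\le\frac{C|u|}{\sqrt b}.$$
On $A$, using Pinsker's inequality and $b_0\ge\beta b/2$,
$$\sum_j\ell_v(e_j)\ \ge\ b\,\mathrm{kl}(a\|\varepsilon)+b_0\,\mathrm{kl}(\varepsilon\|a)-C|u|\ \ge\ b\,\mathrm{kl}(a\|\varepsilon)+\beta u^2-C|u|.$$

Condition on the labelled examples and the pairs $(X_j,G_j)$, which determine $H$. The conditional mean of $\exp\sum_j\ell_v(e_j)$ is $\exp\sum_j\ell_v(q_{X_j}(G_j^c))$. On $H$, safety and the chain rule for relative entropy give
$$\sum_j\ell_v\big(q_{X_j}(G_j^c)\big)\le b_1\,\mathbb E_\nu\,\ell_v\big(q_X(G^c)\big)+C|u|\le\frac{b_1d}{\lambda}+C|u|.$$
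By Markov's inequality,
$$\mathbb P(H\cap A)\le\mathbb P(H)\exp\Big(\frac{b_1d}\lambda-b\,\mathrm{kl}(a\|\varepsilon)-\beta u^2+C|u|\Big).\tag{12}$$

To bound $\mathbb P(H)$, put $l_z:=\ln(P(z)/Q(z))$. We have $d=\sum_zP(z)(l_z+e^{-l_z}-1)$, and $l+e^{-l}-1\ge\frac13\min\{l^2,|l|\}$ for all real $l$. Hence $\max_z|l_z|\le C(d+\sqrt d)$. The likelihood ratio of $Q^m$ to $P^m$ is $\exp(-m\sum_z\hat P(z)l_z)$, and $\|\hat P-P\|\le2M/\sqrt b$ on $H$. Therefore
$$\mathbb P(H)\le\exp\big(-md+C\sqrt b\,(d+\sqrt d)\big).\tag{13}$$

Stirling's formula gives $\mathrm{Bin}(i)\ge c_1b^{-1/2}e^{-b\,\mathrm{kl}(a\|\varepsilon)}$, and the choice of $\kappa$ gives $m-b_1/\lambda\ge c_1b$. Together with (12) and (13), this yields
$$\rho(\Sigma,i)\le C\exp\big(-\beta u^2+C|u|-c_1bd+C\sqrt b\,d+C\sqrt{bd}\big).$$
For large $b$ the right side is at most $C\exp(-c_1(u^2+bd))$. Pinsker's inequality gives $bd\ge\omega^2/2$, and (11) follows.

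Choose $K>K_1$ so large that (11) implies $\rho(\Sigma,i)\le\gamma$ whenever $\max\{\omega,|u|\}>K$.

**Step 5: the central range.** It remains to treat $\omega,|u|\le K$. We claim that, along any sequence of bags with $Q\to P$, the variable $T/\sqrt b$ converges in law under $\mathbb P_\Sigma$ to $N(0,\tau_1^2)$. Write $T=T_1+T_2$, where
$$T_1:=\sum_j\psi(Z_j)-b_1\sum_z\hat P(z)\psi(z),\qquad T_2:=\sum_j\big(e_j-\pi_j-\psi(Z_j)\big).$$

We use the combinatorial central limit theorem (Hoeffding, 1951) in the following form. Let $w_1,\dots,w_N$ and $a_1,\dots,a_N$ be uniformly bounded arrays with $\sum_tw_t=0$, and let $\Pi$ be a uniform random permutation. Then $\sum_tw_ta_{\Pi(t)}$ has mean zero and variance
$$\frac1{N-1}\sum_tw_t^2\sum_t(a_t-\bar a)^2,$$
and it is asymptotically normal if this variance is of order $N$.

The variable $T_1$ has this form, with weights $1$, $-b_1/m$ and $0$. So $T_1/\sqrt b$ is asymptotically normal with mean zero and variance
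$$(1-\beta)\Big(1+\frac{1-\beta}\kappa\Big)\mathbb E\psi^2.$$
If $\mathbb E\psi^2=0$, this holds because $T_1=0$.

Given all the examples, $T_2$ is a sum of independent, bounded, centred terms. Its conditional variance divided by $b$ tends in probability to $(1-\beta)(\mathbb E\pi(1-\pi)-\mathbb E\psi^2)$. The conditional characteristic function of $T_2/\sqrt b$ therefore tends in probability to that of the centred normal law with this variance. Since $T_1$ is determined by the examples, and the two variances add up to $\tau_1^2$, the claim follows.

As $f$ is bounded and Lipschitz, $\mathbb E_\Sigma f(u-T/\sqrt b)=g(u)+o(1)$ uniformly over $\omega,|u|\le K$. By the de Moivre–Laplace theorem, $\sqrt b\,\mathrm{Bin}(i)=\varphi(u)+o(1)$ uniformly on the same range.

If $K_1\le|u|\le K$, then (10) and $h\le1$ give $\rho(\Sigma,i)\le\gamma/2+o(1)$.

If $|u|\le K_1$, put $\bar h:=\mathbb E_\Sigma h(\|\Delta\|/M)$. Since $h$ is 1-Lipschitz, $\mathbb E_\Sigma|h(\|\Delta\|/M)-\bar h|\le2C_0/M$. The choice of $L$ gives $\bar h\le\mathbb P_\Sigma(\text{active})+\gamma/3$. So (10) and (8) yield
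$$\rho(\Sigma,i)\le\bar h\,\frac{g(u)}{\varphi(u)}+\frac\gamma3+o(1)\le\mathbb P_\Sigma(\text{active})+\frac{2\gamma}3+o(1).$$
Thus (9) holds for all $\Sigma$ and $i$ once $b$ is large. ∎

### A.2 From Domination to Exact Validity

A *block scheme* of length $b$ first decides, at random and independently of the data, how many labelled examples to request, up to some bound $N$. It then predicts $b$ test objects. We require its errors to have law $\mathrm{Ber}$ whenever all examples are i.i.d. Its *rate* is the expected number of requested examples divided by $b$.

**Proposition 6.** *For every $\beta\in(0,1)$ there is a block scheme with rate less than $1/\lambda$ and cost under $P$ at most $\mathbb E\,c(G)+3\beta$.*

*Proof.* Put $\kappa:=(1-\beta/2)/\lambda$. Choose a rational $\gamma\in(0,\beta)$ with $\kappa+2\gamma(\kappa+1)<1/\lambda$, and take the predictor of Proposition 5.

With probability $1/(1+\gamma)$, request $m$ examples and run this predictor. Otherwise, request $N=2(m+b)$ examples, form their bag $\Sigma$, and draw a pattern in $\{0,1\}^b$ from
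$$\frac{(1+\gamma)\mathrm{Ber}-\mu_\Sigma}{\gamma}.$$
By $\gamma$-domination this is a probability distribution. Output $\varnothing$ where the pattern has a one and $\mathbf Y$ where it has a zero, so that the errors equal the pattern.

Let the examples be i.i.d. from any $Q$, and let $\mu_Q$ be the law of the errors of the dominated predictor. A sample without replacement from an i.i.d. bag is itself i.i.d., so $\mathbb E\mu_\Sigma=\mu_Q$. The errors of the scheme thus have law
$$\frac{\mu_Q}{1+\gamma}+\frac{\gamma}{1+\gamma}\cdot\frac{(1+\gamma)\mathrm{Ber}-\mu_Q}{\gamma}=\mathrm{Ber}.$$
The cost is at most $\mathbb E\,c(G)+\beta+2\gamma$. The rate is at most $(m+\gamma N)/b$, which is less than $1/\lambda$ for large $b$. ∎

## B More Details on General Distributions

### B.1 Reduction to a Finite Object Space

Let $\mathbf X$ and $P$ be arbitrary again. Fix an increasing sequence of finite partitions $\mathcal A_l$ that generates the $\sigma$-algebra of $\mathbf X$. The *$l$th reduction* of an example replaces its object by the cell of $\mathcal A_l$ that contains it. Then, with probability $1/l$, it replaces the whole example by a uniformly drawn element of $\mathcal A_l\times\mathbf Y$. The resulting distribution $P_l$ has finite support and gives positive mass to every element of $\mathcal A_l\times\mathbf Y$.

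A block scheme for reduced examples yields one for the original examples. Reduce all examples independently and run the scheme. If a test example was replaced, its artificial label is known, and we output $\varnothing$ or $\mathbf Y$ according to whether the scheme errs on it. The other predictions are kept. This leaves every error indicator and the rate unchanged, and adds at most $1/l$ to the cost.

**Proposition 7.** *For every $P$ and $\lambda>0$, $\ \limsup_lR_{P_l}(\lambda)\le R_P(\lambda)$.*

*Proof.* For distributions $p$ on $\mathbf Y$ and $w$ on $2^{\mathbf Y}$, and for $v$ in the closure of $I$, put
$$\Phi(p,w,v):=\sup_q\Big\{\sum_Gw(G)\,\ell_v\big(q(G^c)\big)-\frac1\lambda\mathrm{KL}(p\|q)\Big\},$$
with $\ln0=-\infty$ and $0\cdot\infty=0$. The expression in braces is jointly upper semicontinuous and bounded above, and $q$ ranges over a compact set. So $\Phi$ is also upper semicontinuous and bounded above.

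For $v\in I$, the supremum may be restricted to a countable dense set of $q$, so near-maximisers can be chosen measurably. Hence a rule is $\lambda$-safe if and only if $\mathbb E\,\Phi(p_X,W(\cdot\mid X),v)\le0$ for all $v\in I$.

*An expansion at $v=0$.* Put $u_G:=p(G^c)-\varepsilon$ and $\bar e(y):=\sum_{G\not\ni y}w(G)$. We claim that, uniformly in $p$ and $w$ as $v\to0$,
$$\Phi(p,w,v)\le v\sum_Gw(G)u_G+\frac{v^2}2\Big[\lambda\operatorname{Var}_p\bar e-\sum_Gw(G)u_G^2\Big]+O(|v|^3).\tag{14}$$
Use $\ln(1+t)\le t-t^2/2+|t|^3$, and $(u_G+\delta)^2\ge u_G^2+2u_G\delta$ with $\delta=q(G^c)-p(G^c)$. These give
$$\sum_Gw(G)\,\ell_v\big(q(G^c)\big)\le v\sum_Gw(G)u_G-\frac{v^2}2\sum_Gw(G)u_G^2+\mathbb E_qf-\mathbb E_pf+|v|^3,$$
where $f(y):=\sum_{G\not\ni y}w(G)(v-v^2u_G)=v\bar e(y)+O(v^2)$.

Put $g:=\lambda(f-\mathbb E_pf)$, so that $|g|\le1/2$ for small $v$. Applying $\ln t\le t-1$ to $t=q(y)(1-g(y))/p(y)$ and averaging over $p$ gives
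$$\mathbb E_qg-\mathrm{KL}(p\|q)\le-\mathbb E_p\ln(1-g)=\tfrac12\lambda^2v^2\operatorname{Var}_p\bar e+O(|v|^3).$$
Dividing by $\lambda$ proves (14).

*The approximating rules.* Let $W$ be $\lambda$-safe for $P$, and let $\beta\in(0,1)$. Let $\bar W_l$ be the $P$-average of $W$ over each cell of $\mathcal A_l$, defined arbitrarily on null cells. Let $W_l$ follow $\bar W_l$ with probability $1-\beta$, and otherwise follow the blind rule at a level $\varepsilon_l$. Choose $\varepsilon_l$ so that $W_l$ has error probability exactly $\varepsilon$ under $P_l$.

Let $p_l$ be the conditional label distribution of $P_l$, evaluated at the reduced object. The conditional probability of replacement given the reduced object has mean $1/l$. Together with martingale convergence, this shows that $p_l\to p_X$ in probability. Likewise, $\bar W_l$ evaluated at the reduced object tends in probability to $W(\cdot\mid X)$.

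It follows that $\varepsilon_l\to\varepsilon$, so $W_l$ is defined for large $l$. Its value $w_l$ at the reduced object tends in probability to
$$w:=(1-\beta)W(\cdot\mid X)+\beta W_0.$$
The cost of $W_l$ thus has limit at most $\mathbb E\,c(G)+\beta$. It suffices to show that $W_l$ is $\lambda$-safe for $P_l$ when $l$ is large.

*Safety.* Suppose not. Along a subsequence there are $v_l\in I$ with $\mathbb E\,\Phi(p_l,w_l,v_l)>0$. We may assume that $v_l\to v$ and that $(p_l,w_l)\to(p_X,w)$ almost surely. Upper semicontinuity and Fatou's lemma give $\mathbb E\,\Phi(p_X,w,v)\ge0$. There are three cases.

- If $v$ is an endpoint of $I$, then $\Phi(p_X,w,v)=-\infty$, since $w$ charges both $\varnothing$ and $\mathbf Y$.
- If $v\in I\setminus\{0\}$, the safety of $W$ gives $\mathbb E\,\Phi(p_X,w,v)\le\beta\big(\varepsilon\ell_v(1)+(1-\varepsilon)\ell_v(0)\big)<0$.
- If $v=0$, apply (14) to $(p_l,w_l,v_l)$. The first term has mean zero by the choice of $\varepsilon_l$. The mean of the square bracket tends to
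$$\lambda(1-\beta)^2\,\mathbb E\psi^2-(1-\beta)\operatorname{Var}\pi-\beta\varepsilon(1-\varepsilon),$$
which is negative by Proposition 2. So $\mathbb E\,\Phi(p_l,w_l,v_l)\le0$ for large $l$.

Each case is a contradiction. ∎

### B.2 Proof of Theorem 1(b)

**A countable list of schemes.** By Propositions 6 and 7, for all $P$, $\lambda'>0$ and $\delta>0$ there is a block scheme with
$$\text{rate}<1/\lambda',\qquad\text{cost under }P\ <\ R_P(\lambda')+\delta.\tag{15}$$
It is specified by integers $l,m,b$, a rational $\gamma$, and a $\gamma$-dominated predictor on $\mathcal A_l\times\mathbf Y$.

For fixed $(l,m,b,\gamma)$, the $\gamma$-dominated predictors form a subset of a finite-dimensional space of Markov kernels. Each of them gives a block scheme as in Proposition 6. The rate is the same for all of them, and the cost is continuous in the kernel. Taking countable dense subsets, we obtain a list $S_1,S_2,\dots$ of block schemes that does not depend on $P$ and contains a solution of (15) for all $P$, $\lambda'$ and $\delta$. Let $S_i$ have length $b_i$, largest request $N_i$ and rate $\kappa_i$.

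**The predictor.** Given $n$ and $k$, put $t:=\lfloor n^{3/4}\rfloor$. Call $S_i$ *eligible* if
$$i\le\ln n,\qquad b_i+N_i\le\ln n,\qquad\kappa_ik\le n-3t .$$
If no scheme is eligible, use the blind rule. Otherwise shuffle the labelled examples and proceed as follows.

1. Use $t$ examples to run each eligible scheme on $\lfloor t/\ln n\rfloor$ disjoint groups. Select the scheme $S_i$ with the smallest average cost.
2. Divide the test objects into blocks of length $b_i$. Complete the last block with objects taken from a second set of $t$ examples, and shuffle that block.
3. Put the remaining $n-2t$ examples in a pool, and treat the blocks in turn. If the pool holds at least $N_i$ unused examples, run $S_i$ and meet its request with unused examples. Otherwise apply the blind rule to the block.

**Validity.** Let the examples be i.i.d. from any distribution. Condition on the selection, and on all examples and random numbers used in earlier blocks. These determine whether the next block is treated by $S_i$ or by the blind rule, and that block uses only fresh examples. In both cases its errors have conditional law $\mathrm{Ber}$. Hence all $k$ errors are independent Bernoulli($\varepsilon$), and Proposition 1 gives exact validity. The initial shuffle gives the stated symmetry.

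**Cost.** Let the examples be i.i.d. from $P$, with $n\to\infty$ and $k/n\to\lambda$. Given the selection, the total demand of all blocks, if none were refused, has mean at most $n-3t+\ln n$ and variance at most $k\ln^2n$. By Chebyshev's inequality, some block is refused with probability at most
$$\frac{k\ln^2n}{(t-2\ln n)^2}\to0.$$
By Hoeffding's inequality and a union bound over at most $\ln n$ schemes, the largest error among the estimated costs tends to zero in probability. So the cost of the predictor exceeds that of the best eligible scheme by at most $o(1)$.

Fix $\lambda'>\lambda$ and $\delta>0$. A scheme in the list that satisfies (15) has $\kappa_i\lambda<1$, so it is eventually eligible. Therefore
$$\limsup\mathrm{Cost}_P(\Gamma^{n,k})\le R_P(\lambda')+\delta.$$
Letting $\lambda'\downarrow\lambda$ and $\delta\downarrow0$ bounds the upper limit by $R_P(\lambda)$. Part (a) and the continuity of $R_P$ give the matching bound on the lower limit. ∎

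## References

Angelopoulos, A. N. (2026). Conformal risk control for non-monotonic losses. arXiv:2602.20151.

Bai, T., & Jin, Y. (2026). Conformal selective prediction with general risk control. arXiv:2603.24704.

Bates, S., Candès, E., Lei, L., Romano, Y., & Sesia, M. (2023). Testing for outliers with conformal p-values. *Annals of Statistics, 51*, 149–178.

Behboodi, A., Correia, A. H. C., Massoli, F. V., & Louizos, C. (2025). Fundamental bounds on efficiency-confidence trade-off for transductive conformal prediction. arXiv:2509.04631.

Chow, C. K. (1970). On optimum recognition error and reject tradeoff. *IEEE Transactions on Information Theory, 16*, 41–46.

Gazin, U., Blanchard, G., & Roquain, E. (2024). Transductive conformal inference with adaptive scores. arXiv:2310.18108.

Gutman, M. (1989). Asymptotically optimal classification for multiple tests with empirically observed statistics. *IEEE Transactions on Information Theory, 35*, 401–408.

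Hallberg Szabadváry, J., Löfström, T., Johansson, U., Sönströd, C., Ahlberg, E., & Carlsson, L. (2025). Classification with reject option: Distribution-free error guarantees via conformal prediction. arXiv:2506.21802.

Halmos, P. R. (1946). The theory of unbiased estimation. *Annals of Mathematical Statistics, 17*, 34–43.

Hoeffding, W. (1951). A combinatorial central limit theorem. *Annals of Mathematical Statistics, 22*, 558–566.

Keane, M. S., & O'Brien, G. L. (1994). A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation, 4*, 213–219.

Liu, M. (2026). The price of hard coverage constraints in online conformal prediction. arXiv:2611.22646.

Marques F., P. C. (2025). Universal distribution of the empirical coverage in split conformal prediction. *Statistics & Probability Letters, 219*.

Nouretdinov, I., & Vovk, V. (2006). Criterion of calibration for transductive confidence machine with limited feedback. *Theoretical Computer Science, 364*, 3–9.

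Vovk, V. (2002). On-line confidence machines are well-calibrated. *Proceedings of the 43rd IEEE Symposium on Foundations of Computer Science*, 187–196.

Vovk, V. (2004). A universal well-calibrated algorithm for on-line classification. *Journal of Machine Learning Research, 5*, 575–604.

Vovk, V. (2012). Conditional validity of inductive conformal predictors. *Proceedings of the Asian Conference on Machine Learning*, 475–490.

Vovk, V., Gammerman, A., & Shafer, G. (2022). *Algorithmic learning in a random world* (2nd ed.). Springer.
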